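# Rotation, Bias and a Sharp Step-Size Transition in Variance-Reduced Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias in a variance-reduced method can be harmless for gradients and still cost a factor $n$ in step-size for general cocoercive operators. We determine how much bias can be tolerated between these extremes. The answer depends on the half-angle $\varphi$ of a sector containing the numerical ranges of the Jacobians.

The method SVAG of Morin and Giselsson, whose weight $\theta$ runs from $1$ (SAG) to $n$ (SAGA), has a phase transition at $\theta_c=n\tan^2(\varphi/2)$. At any fixed relative distance above $\theta_c$, it converges with a step-size independent of $n$. At or below $\theta_c$, the largest safe step-size is of order $1/(L(1+(n-\theta)\sin^2\varphi))$, and below the transition we find its exact asymptotic constant. The results are global and hold for nonlinear operators. The transition comes from a general criterion: bias acts as a phase lag, and large steps are safe when this lag and $\varphi$ sum to less than a right angle.

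## 1 Introduction

Variance-reduced stochastic gradient methods handle a sum of $n$ terms by evaluating one term per iteration and recalling the others from memory. The classical examples SAG [1] and SAGA [2] differ only in the weight given to the new evaluation. SAGA's weight makes the update unbiased, while SAG's is $n$ times smaller. On smooth convex problems both allow step-sizes of order $1/L$.

Morin and Giselsson [3] discovered that this agreement depends on the terms being gradients. For cocoercive operators SAGA is unaffected, but the step-size bound for SAG shrinks by a factor $n$. Their experiments with planar rotations indicate that the loss is real. They raised the question of what bias does in other non-gradient settings, such as saddle-point problems. This paper identifies the property of an operator that makes bias dangerous, and the amount of bias at which the danger begins.

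### 1.1 Problem and Algorithm

We seek $x\in\mathbb R^N$ with

$$0=Rx:=\frac1n\sum_{i=1}^nR_ix,\tag{1}$$

where $n\ge2$ and each $R_i$ is $\frac1L$-cocoercive. The algorithm is SVAG [3].

> **Algorithm 1 (SVAG).** Choose $x^0,y_1^0,\dots,y_n^0$, a step-size $\lambda>0$ and a weight $\theta\in[1,n]$. Write $\bar y^k=\frac1n\sum_iy_i^k$. At iteration $k$, draw $i^k$ uniformly and independently from $\{1,\dots,n\}$ and set
> $$x^{k+1}=x^k-\lambda\Big(\tfrac\theta n\big(R_{i^k}x^k-y_{i^k}^k\big)+\bar y^k\Big),\qquad y_{i^k}^{k+1}=R_{i^k}x^k.$$
> The other $y_i$ are unchanged.

We measure the rotation of $R$ by an angle $\varphi\in[0,\pi/2]$, defined in Section 2. Gradients of convex functions have $\varphi=0$, and every cocoercive operator has $\varphi\le\pi/2$. Only the average $R$ is subject to the angle condition.

### 1.2 Contribution

Let $\Lambda/L$ be the worst-case step-size threshold of SVAG over problems with angle $\varphi$, and let $\theta_c=n\tan^2(\varphi/2)$. Theorem 3.1 shows that

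$$\Lambda\asymp\frac1{1+(n-\theta)\sin^2\varphi}\quad\text{if }\theta\le\theta_c,\qquad\qquad\Lambda\asymp1\quad\text{if }\theta\ge(1+\epsilon)\theta_c.$$

The constants are absolute in the first case and depend only on $\epsilon>0$ in the second. For $\mu$-strongly monotone problems and fixed $\varphi$ and $\theta/n$, the complexity jumps at the transition from order $nL/\mu$ to order $n+L/\mu$, up to logarithms.

Below the transition we also compute the limit of $(n-\theta)\Lambda$. It equals the value for $n$ identical planar rotations. In this regime, nonlinearity and differences between the terms do not change the worst case to leading order.

Theorem 3.2 explains the formula for $\theta_c$. SVAG is SAGA with momentum, and momentum delays an oscillating signal. For any fixed mixture of momentum terms with maximal phase lag $\psi$, constant step-sizes are safe if $\psi+\varphi<\pi/2$. They must be $O(1/n)$ if $\psi+\varphi>\pi/2$.

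### 1.3 Related Work

The closest work is [3]. It proves convergence for $\lambda L<1/(2+|n-\theta|)$ in the cocoercive case. For gradients it obtains $\lambda L<1/2$ at $\theta=1$ and $\theta=n$, with a bound of order $1/n$ at $\theta=n/2$. The analyses of biased table methods in [1, 4, 5] concern gradients. The root-finding methods in [6, 7] use unbiased or recursive estimators.

Sector conditions on monotone operators go back at least to [8, 9]. Azizian et al. [10] relate momentum to the shape of the Jacobian's spectrum, with guarantees that are local for nonlinear problems. Lee, Ryu and Yun [11] obtain global results when a gradient part and a remainder can be evaluated separately. We assume no such decomposition.

Our proof follows the multiplier method of Zames and Falb [12] and the continuation argument of Megretski and Rantzer [13]. Related tools were applied to optimization in [14], and to SAG and SAGA in [15]. In several dimensions the Zames–Falb multipliers require a gradient [16]. We replace them with a multiplier obtained by harmonic extension. It has constant phase, as in the off-axis circle criterion [17]. It also depends on future iterates, so its correlation with the sampling noise must be controlled.

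## 2 Preliminaries and Notation

An operator is $\frac1L$-cocoercive if $\|Rx-Ry\|^2\le L\langle Rx-Ry,x-y\rangle$ for all $x,y$. It is $\mu$-strongly monotone if $\langle Rx-Ry,x-y\rangle\ge\mu\|x-y\|^2$. The solution set of (1) is $X^\star$.

Put $s=\sin\varphi$ and $q=\cos\varphi$. A real matrix $J$ is **$\varphi$-sectorial** if, for all real vectors $a,b$,

$$\langle Ja,a\rangle\ge0,\qquad q\,|\langle Ja,b\rangle-\langle Jb,a\rangle|\le s\,(\langle Ja,a\rangle+\langle Jb,b\rangle).\tag{2}$$

Equivalently, its complex numerical range lies in the sector $|\arg z|\le\varphi$. A Lipschitz operator is $\varphi$-sectorial if its Jacobian is so almost everywhere. Such an operator is monotone. Three examples follow.

- The saddle operator of a convex-concave function has Jacobian $\begin{bmatrix}P_1&P_{12}\\-P_{12}^T&P_2\end{bmatrix}$. It is $\varphi$-sectorial if everywhere $|\langle P_{12}b,a\rangle|\le\tan\varphi\,\langle P_1a,a\rangle^{1/2}\langle P_2b,b\rangle^{1/2}$.
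- If an operator $S$ is $\mu_S$-strongly monotone and $L_S$-Lipschitz, then $x\mapsto A^TS(Ax)$ is $\arccos(\mu_S/L_S)$-sectorial, however ill-conditioned $A$ is.
- A matrix is $r$-cyclically monotone exactly when it is $\pi/r$-sectorial [8]. Jacobians inherit cyclic monotonicity, so Lipschitz $r$-cyclically monotone operators are $\pi/r$-sectorial.

For $x\in\ell^2(\mathbb Z;\mathbb R^N)$ let $\hat x(\omega)=\sum_kx^ke^{-\mathrm ik\omega}$. An integral written without limits or differential is over $[-\pi,\pi]$ with measure $d\omega/2\pi$. A *filter* is a bounded function $h$ with $h(-\omega)=\overline{h(\omega)}$, acting by multiplication on $\hat x$. Thus

$$\langle g,hx\rangle=\int\operatorname{Re}\big(h\,\hat g^*\hat x\big).$$

A filter is *causal* if $h=\sum_{l\ge0}h_le^{-\mathrm il\omega}$ with summable coefficients. We write $\sigma=e^{\mathrm i\omega}-1$ and $\nu=n\omega$.

We use the following consequence of the Robbins–Siegmund theorem, see [18, Proposition 2.3].

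**Proposition 2.1.** *Let $X^\star$ be nonempty and closed, and let $(p^k)$ be adapted to a filtration $(\mathcal F_k)$. Suppose that for each $x^\star\in X^\star$ there are nonnegative, adapted, almost surely summable $\chi^k$ with*
$$\mathbb E[\|p^{k+1}-x^\star\|^2\mid\mathcal F_k]\le\|p^k-x^\star\|^2+\chi^k.$$
*If the cluster points of $(p^k)$ almost surely lie in $X^\star$, then $p^k$ converges almost surely to a point of $X^\star$.*

## 3 Convergence

**Assumption 3.1.** Each $R_i$ is $\frac1L$-cocoercive, $R$ is $\varphi$-sectorial, and $X^\star\ne\emptyset$.

We call a method **stable** on a problem if

$$\sum_{k\ge0}\mathbb E\langle Rx^k,x^k-x^\star\rangle<\infty$$

for every initial state and every $x^\star\in X^\star$. Lemma 3.1 shows that stability implies almost sure convergence to a solution. Let $\Lambda=\Lambda(n,\theta,\varphi)$ be the largest number such that SVAG is stable whenever Assumption 3.1 holds and $0<\lambda L<\Lambda$.

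### 3.1 Reformulation

Let $u^k=R_{i^k}x^k-y_{i^k}^k+\bar y^k$ be the SAGA estimator. Then

$$u^k=g^k+\xi^k,\qquad g^k=Rx^k,$$

where $(\xi^k)$ is a martingale difference sequence. Keeping the table update of Algorithm 1, consider the scheme

$$x^{k+1}=x^k-\lambda\Big(\alpha u^k+\sum_ja_jv_j^k\Big),\qquad v_j^{k+1}=v_j^k+\frac{u^k-v_j^k}{n_j}.\tag{3}$$

There are finitely many $j$. The weights $\alpha,a_j\ge0$ sum to one, and $n_j=t_jn\ge2$. This is SAGA with a mixture of momentum terms of the quasi-hyperbolic type [19]. SVAG is the case of one term, with

$$\alpha=\theta/n,\qquad a_1=1-\alpha,\qquad t_1=1,\qquad v_1^k=\bar y^k.$$

Constants $C$, and those in $O(\cdot)$, depend only on the $t_j$ unless stated otherwise. For SVAG they are absolute.

Fix $x^\star\in X^\star$. Subtracting $R_ix^\star$ from both $R_i$ and $y_i$ leaves $u^k$ unchanged. After a translation we may therefore assume $x^\star=0$ and $R_i0=0$. Define

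$$H^k=\frac1n\sum_i\|y_i^k\|^2,\qquad V^k=\|x^k\|^2+\lambda^2n^2\sum_j\|v_j^k\|^2+\lambda^2nH^k.$$

The variable $p^k=x^k-\lambda\sum_ja_jn_jv_j^k$ satisfies $p^{k+1}=p^k-\lambda u^k$.

**Lemma 3.1.** *Let Assumption 3.1 hold, let sums over $k$ run from $0$ to any finite horizon, and put $S=\sum_k\mathbb E\langle g^k,x^k\rangle$. Then*

$$\begin{gathered}\sum_k\mathbb E\|g^k\|^2\le LS,\qquad\sum_k\mathbb EH^k\le LS+nH^0,\\ U:=\sum_k\mathbb E\|u^k\|^2\le4LS+2nH^0,\qquad\sum_k\mathbb E\|v_j^k\|^2\le U+n_j\|v_j^0\|^2,\end{gathered}\tag{4}$$

$$S\le\frac{\|p^0\|^2}{2\lambda}+\frac\lambda2U+\lambda\sum_ja_jn_j\sum_k\mathbb E\langle g^k,v_j^k\rangle.\tag{5}$$

*Scheme (3) is stable for all sufficiently small $\lambda$, and SVAG is stable if $\lambda L(2+n-\theta)<1$. Stability implies that $x^k$ converges almost surely to a solution.*

The step-size condition here is the one in [3]. To go beyond it we need an inequality that detects the angle. For $\tau>0$ put

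$$M(\nu)=s|\nu|+\mathrm iq\nu,\qquad m_0(\omega)=\frac{\tau M(\nu)}{1+\tau M(\nu)},\qquad D(\nu)=|1+\tau M(\nu)|^2.$$

Note that $1+\tau^2\nu^2\le D\le2(1+\tau^2\nu^2)$ and $|m_0|\le\min\{1,\tau|\nu|\}$.

**Lemma 3.2.** *There is a filter $m$ with $m=m_0+O(\omega^2)$ on $[-\pi,\pi]$ such that*
$$\langle(Rx^k)_k,mx\rangle\ge0$$
*for every Lipschitz $\varphi$-sectorial $R$ with $R0=0$ and every $x\in\ell^2(\mathbb Z;\mathbb R^N)$.*

Next choose $\beta$ with

$$\max\{\alpha,\tau,1/n,s^2/4\}\le\beta\le1,\tag{6}$$

and define

$$w=\frac{n\tau(1+\beta\nu^2)}{D\,(1+\nu^2)},\qquad K_j=\frac1{1+n_j\sigma},\qquad K_j^0=\frac1{1+\mathrm it_j\nu}.$$

Call a filter $h$ *tame* if $|h+\overline A|\le C(w+\beta)$ for some causal $A$. This is the property that will control the noise.

**Lemma 3.3.** *Under (6), $\int w\le\beta$, and*

$$|K_j|^2\le\frac C{1+\nu^2}\le\frac{Cw}{n\tau},\qquad K_j=K_j^0+O(1/n).$$

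*For $(P,P^0)=(\beta,\beta)$ or $(K_j,K_j^0)$,*

$$\frac{mP}\sigma=\frac{m_0P^0}{\mathrm i\omega}+O(\beta).$$

*The filters $\beta m/\sigma$, $mK_j/\sigma$ and $n\tau K_j$ are tame.*

The proof is a direct calculation, given in Appendix A. The last lemma reduces stability to a scalar inequality in

$$F(\nu)=\alpha+\sum_j\frac{a_j}{1+\mathrm it_j\nu},\qquad Z(\nu)=-\frac{\operatorname{Im}F(\nu)}\nu=\sum_j\frac{a_jt_j}{1+t_j^2\nu^2}.$$

**Lemma 3.4.** *Let Assumption 3.1 and (6) hold. Suppose $B>0$, $\eta\ge0$ and $0<\delta\le1$ satisfy*

$$q\operatorname{Re}F-(s\nu+\tau\nu^2)Z+BD\,(\eta-Z)\ge\delta\,\frac{1+\beta\nu^2}{1+\nu^2}\qquad\text{for all }\nu\ge0.\tag{7}$$

*Then (3) is stable for*

$$\lambda L<\Lambda_0:=\Big(n\eta+C_0\frac{\beta(1+B)^2}{\delta\tau B}\Big)^{-1},$$

*where $C_0\ge1$ depends only on the $t_j$. If $R$ is also $\mu$-strongly monotone and $\lambda L\le\Lambda_0/2$, then*

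$$\mathbb EV^k\le T(1-1/T)^kV^0,\qquad T=C_1\Big(n+\frac1{\lambda\mu}\Big),\tag{8}$$

*where $C_1$ depends only on $\tau,\beta,B,\delta$ and the $t_j$.*

*Proof of Lemma 3.1.* Let $A^k=\frac1n\sum_i\|R_ix^k\|^2$. Convexity and cocoercivity give $\|g^k\|^2\le A^k\le L\langle g^k,x^k\rangle$. With $\mathbb E_k$ denoting expectation given the past,

$$\mathbb E_kH^{k+1}=(1-\tfrac1n)H^k+\tfrac1nA^k,\qquad\mathbb E_k\|u^k\|^2\le2A^k+2H^k,$$
$$\|v_j^{k+1}\|^2\le(1-\tfrac1{n_j})\|v_j^k\|^2+\tfrac1{n_j}\|u^k\|^2.$$

Summation gives (4). Summing the identity

$$\mathbb E_k\|p^{k+1}\|^2=\|p^k\|^2-2\lambda\langle g^k,p^k\rangle+\lambda^2\mathbb E_k\|u^k\|^2\tag{9}$$

and using the definition of $p^k$ gives (5).

Insert $2\langle g^k,v_j^k\rangle\le\|g^k\|^2+\|v_j^k\|^2$ and (4) into (5). The coefficient of $S$ on the right is $O(n\lambda L)$, so $S$ is bounded independently of the horizon when $\lambda$ is small. For SVAG we can use $\|v_1^k\|^2\le H^k$, and the coefficient becomes $\lambda L(2+n-\theta)$.

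Under stability, (4) shows that $g^k$, $u^k$ and $x^k-p^k$ are square summable in expectation. Hence $Rx^k\to0$ and $x^k-p^k\to0$ almost surely, and every cluster point of $(p^k)$ is a solution. Finally, $-\langle g^k,p^k\rangle\le\|g^k\|\|x^k-p^k\|$ in (9), so Proposition 2.1 applies. ∎

*Proof of Lemma 3.2.* Let $\mathcal M$ be the operator on functions of $t\in\mathbb R$ with Fourier symbol $s|\omega|+\mathrm iq\omega$. We first show that

$$\int_{\mathbb R}\langle RX,\mathcal MX\rangle\,dt\ge0\qquad\text{for all }X\in H^1(\mathbb R;\mathbb R^N).\tag{10}$$

Condition (2) is convex in $J$. By mollifying $R$ and subtracting a constant, we may assume that $R$ is smooth. By density we may assume that the Fourier transform of $X$ is smooth and compactly supported away from zero.

Extend $X$ harmonically to the half-plane $r>0$ by multiplying its transform by $e^{-r|\omega|}$. The extension and its derivatives decay rapidly. Apply (2) to the Jacobian at $X(t,r)$ and the vectors $X_t,X_r$. This gives

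$$0\le\langle\partial_t(RX),\,sX_t+qX_r\rangle+\langle\partial_r(RX),\,sX_r-qX_t\rangle.$$

Moreover,

$$\partial_t(sX_t+qX_r)+\partial_r(sX_r-qX_t)=s\Delta X=0.$$

Integration by parts over the half-plane therefore leaves only the boundary term $\int_{\mathbb R}\langle RX,qX_t-sX_r\rangle\,dt$ at $r=0$. There $qX_t-sX_r=\mathcal MX$, which proves (10).

Now let $X_0(t)=x^k$ on $[k,k+1)$, and put $X=(1+n\tau\mathcal M)^{-1}X_0\in H^1$. Then $X_0-X=n\tau\mathcal MX$. Monotonicity and (10) give

$$\int_{\mathbb R}\langle RX_0,X_0-X\rangle\,dt\ge\int_{\mathbb R}\langle RX,X_0-X\rangle\,dt\ge0.$$

By Plancherel's theorem the left side equals $\langle(Rx^k)_k,mx\rangle$, where

$$m(\omega)=\sum_{l\in\mathbb Z}\frac{|\sigma|^2}{(\omega+2\pi l)^2}\,m_0(\omega+2\pi l).$$

The weights sum to one, the weight at $l=0$ is $1-O(\omega^2)$, and $|m_0|\le1$. Thus $m=m_0+O(\omega^2)$. ∎

*Proof of Lemma 3.4.* Let $z^k=(x^k,(y_i^k),(v_j^k))$ be the full state and put $b=\tau B$. Assume until Step 4 that $R$ is $\mu$-strongly monotone.

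**Step 1: an a priori estimate.** Suppose $\lambda L<\Lambda_0$ and $\sum_k\mathbb E\|z^k\|^2<\infty$. Extend all sequences by zero to $k<0$, take the horizon infinite, and set

$$\Xi=\sum_k\mathbb E\|\xi^k\|^2\le U,\qquad W=\int(w+\beta)\,\mathbb E\|\hat g\|^2.$$

We claim that every tame $h$ and every deterministic $d\in\mathbb R^N$ satisfy

$$|\mathbb E\langle g,h\xi\rangle|\le C\sqrt{\beta W\Xi},\qquad\Big|\mathbb E\int e^{\mathrm i\omega}h\,\hat g^*d\Big|\le C\sqrt{\beta W}\,\|d\|.\tag{11}$$

Indeed, replacing $h$ by $h+\overline A$ with $A$ causal changes neither left side. For the first, this holds because $\mathbb E\langle g^k,\xi^{k+l}\rangle=0$ for $l\ge0$. For the second, it holds because $g^k=0$ for $k<0$. Orthogonality of martingale differences gives $\mathbb E\|\hat\xi(\omega)\|^2=\Xi$ almost everywhere. Cauchy–Schwarz and $\int(w+\beta)\le2\beta$ now prove (11).

Let $f=mx+b\lambda\sum_ja_jn_jv_j$. Lemma 3.2, (4) and (5) give

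$$bS\le b\Big(\frac{CV^0}\lambda+2\lambda LS\Big)+\mathbb E\langle g,f\rangle.\tag{12}$$

The Fourier transform of (3) is

$$\hat v_j=K_j(\hat u+n_je^{\mathrm i\omega}v_j^0),\qquad\sigma\hat x=e^{\mathrm i\omega}x^0-\lambda\Big(\alpha\hat u+\sum_ja_j\hat v_j\Big).$$

With $h_j=mK_j/\sigma-bn_jK_j$ and $h=\alpha m/\sigma+\sum_ja_jh_j$, it follows that

$$\hat f=-\lambda h(\hat g+\hat\xi)+e^{\mathrm i\omega}\Big(\frac m\sigma x^0-\lambda\sum_ja_jn_jh_jv_j^0\Big).\tag{13}$$

By Lemma 3.3, the filters $h/(1+B)$, $h_j/(1+B)$ and $\beta m/\sigma$ are tame. For $\nu>0$ we have $m_0/(\mathrm i\omega)=n\tau\,(q-\mathrm i(s+\tau\nu))/D$. The same lemma and (7) therefore give

$$\begin{aligned}\operatorname{Re}h&=\frac{n\tau}D\big[q\operatorname{Re}F-(s\nu+\tau\nu^2)Z-BDZ\big]+O((1+B)\beta)\\&\ge\delta(w+\beta)-nb\eta-C(1+B)\beta.\end{aligned}$$

By symmetry, the final bound also holds for $\nu<0$. Combining it with (4), (11) and (13) yields

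$$\mathbb E\langle g,f\rangle\le-\lambda\delta W+\big(nb\eta+C(1+B)\beta\big)\lambda LS+C(1+B)\sqrt W\Big(\lambda\sqrt{\beta\Xi}+\sqrt{V^0/\beta}\Big).$$

By Young's inequality, the last term is at most

$$\frac{\lambda\delta}2W+\frac{C(1+B)^2}\delta\Big(\lambda\beta\Xi+\frac{V^0}{\lambda\beta}\Big).$$

Insert these bounds into (12), and use $\Xi\le4LS+2V^0/\lambda^2$ and $b\le B\beta$. For a large enough $C_0$,

$$b\Big(1-\frac{\lambda L}{\Lambda_0}\Big)S+\frac{\lambda\delta}2W\le\frac{C(1+B)^2}{\beta\delta}\,\frac{V^0}\lambda.\tag{14}$$

**Step 2: a linear rate.** Let $I$ be the set of $\lambda\in(0,\Lambda_0/L)$ for which $\sum_k\mathbb E\|z^k\|^2$ is finite for every initial state. Take $\lambda\in I$. Strong monotonicity gives $\sum_k\mathbb E\|x^k\|^2\le S/\mu$. The formula for $\hat v_j$ and Lemma 3.3 give

$$\sum_k\mathbb E\|v_j^k\|^2\le C\Big(\frac W{n\tau}+\frac\Xi n+n\|v_j^0\|^2\Big).$$

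Together with (4), (14) and $\lambda L\le1$, these imply

$$\mathcal V(z^0):=\sum_k\mathbb EV^k\le TV^0,\qquad T=\frac{C'(n+1/(\lambda\mu))}{1-\lambda L/\Lambda_0},$$

where $C'$ depends only on $\tau,\beta,B,\delta$ and the $t_j$. As in Datko's argument [20], the Markov property gives

$$\mathbb E\mathcal V(z^1)=\mathcal V(z^0)-V^0\le(1-1/T)\mathcal V(z^0).$$

Hence $\mathbb EV^k\le\mathbb E\mathcal V(z^k)\le T(1-1/T)^kV^0$.

**Step 3: continuation.** By Lemma 3.1 and strong monotonicity, $I$ contains all small $\lambda$. Fix a compact subinterval $I'$ of $(0,\Lambda_0/L)$. Step 2 provides one integer $k_0$ such that

$$\mathbb E\|z^{k_0}\|^2\le\tfrac14\|z^0\|^2$$

for all $\lambda\in I\cap I'$ and all $z^0$.

The $R_i$ are Lipschitz and vanish at zero. Along any sequence of indices, changing $\lambda$ to $\lambda'\in I'$ therefore changes $z^{k_0}$ by at most $C''|\lambda-\lambda'|\|z^0\|$. Here $C''$ is independent of $\lambda,\lambda',z^0$ and the indices. If $|\lambda-\lambda'|\le1/(4C'')$, the $k_0$-step map for $\lambda'$ still reduces the mean square norm by the factor $9/16$, so $\lambda'\in I$.

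This radius is uniform on $I'$. Thus $I=(0,\Lambda_0/L)$, which proves (8) and (14) without the summability hypothesis.

**Step 4: the general case.** Replace $R_i$ by $(1-\epsilon)R_i+\epsilon L\,\mathrm{Id}$. This preserves Assumption 3.1 and makes the average strongly monotone. The bound on $S$ in (14) does not depend on $\epsilon$. Each term of $S$ is nonnegative and continuous in $\epsilon$, so Fatou's lemma completes the proof. ∎

### 3.2 Convergence Theorems

For $\varphi>0$, $\alpha<1$ and $0\le\alpha\le\tan^2(\varphi/2)$, define

$$\nu_-(\alpha,\varphi)=\frac{2q}{s(1-\alpha)+\sqrt{s^2(1-\alpha)^2-4\alpha q^2}}.$$

This is the smallest nonnegative root of

$$Q(\nu)=q(1+\alpha\nu^2)-s(1-\alpha)\nu.$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge2$, $\theta\in[1,n]$ and $\varphi\in[0,\pi/2]$, with $\theta_c=n\tan^2(\varphi/2)$.*

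*(i) The threshold satisfies*
$$\frac c{1+(n-\theta)\sin^2\varphi}\le\Lambda\le\sqrt2.$$

*(ii) If $\theta>\theta_c$, then*
$$\Lambda\ge c\,(1-\theta_c/\theta)^3.$$
*If moreover $R$ is $\mu$-strongly monotone and $\lambda L\le c(1-\theta_c/\theta)^3$, then (8) holds with $C_1$ depending only on $\theta/n$ and $\theta_c/\theta$.*

*(iii) If $\theta\le\theta_c$ and $\theta<n$, then*
$$\Lambda\le\frac{1+\nu_-(\theta/n,\varphi)^2}{n-\theta}\le\frac4{(n-\theta)\sin^2\varphi}.$$

*(iv) If $\varphi$ is fixed and $\theta/n\to\alpha<\tan^2(\varphi/2)$ as $n\to\infty$, then*
$$(n-\theta)\Lambda\to1+\nu_-(\alpha,\varphi)^2.$$

**Theorem 3.2.** *Fix $\varphi$ and the parameters $\alpha>0$, $a_j$, $t_j$ of (3). Let $\psi=\sup_{\nu>0}(-\arg F(\nu))$ be the maximal phase lag.*

*(i) If $\psi+\varphi<\pi/2$, there is $c'>0$ independent of $n$ such that (3) is stable under Assumption 3.1 for all $\lambda L\le c'$. In the strongly monotone case, (8) holds with $C_1$ independent of $n$.*

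*(ii) If $\psi+\varphi>\pi/2$, there is $C'$ such that, for all large $n$ and every $\lambda L\ge C'/n$, the scheme diverges on a linear problem satisfying Assumption 3.1.*

For SVAG, $\sin\psi=(1-\alpha)/(1+\alpha)$. The condition $\psi+\varphi<\pi/2$ is then exactly $\alpha>\tan^2(\varphi/2)$.

The two settings of [3] are the endpoints of Theorem 3.1. At $\varphi=0$, every weight allows a constant step-size. At $\varphi=\pi/2$ we have $\theta_c=n$ and $\nu_-=0$, so the bound of [3] is asymptotically exact. Between the endpoints there are three consequences worth recording.

- **SAG.** Its threshold is $\Lambda\asymp1/(1+n\sin^2\varphi)$, and $n\Lambda\to1/\sin^2\varphi$ for fixed $\varphi>0$. It keeps a constant step-size exactly when $\varphi=O(n^{-1/2})$.
- **Cyclic monotonicity.** For $r$-cyclically monotone operators the transition is at $\theta=n\tan^2(\pi/2r)$, which is $n/3$ for $r=3$. SAG keeps a constant step-size exactly when $r$ is at least of order $\sqrt n$.
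- **Saddle points.** The theorem remains sharp for saddle operators with the coupling bound of Section 2. Bias is thus safe for these problems up to the same explicit limit.

For the last two statements, note that the examples in Section 4 belong to both classes.

*Proof of Theorem 3.1.* The upper bounds on $\Lambda$ are proved in Section 4. For SVAG,

$$\operatorname{Re}F=\frac{1+\alpha\nu^2}{1+\nu^2},\qquad Z=\frac{1-\alpha}{1+\nu^2},$$

so (7) becomes

$$Q(\nu)-\tau(1-\alpha)\nu^2+BD\big[\eta(1+\nu^2)-(1-\alpha)\big]\ge\delta(1+\beta\nu^2).\tag{15}$$

*Part (ii).* Put $\epsilon=1-\theta_c/\theta$, $t=\sqrt\alpha$ and $t_c=\tan(\varphi/2)<t$. The half-angle formulas give

$$q-s\frac{1-t^2}{2t}=\Big(1-\frac{t_c}t\Big)\frac{1+tt_c}{1+t_c^2}\ge1-\sqrt{1-\epsilon}\ge\frac\epsilon2.$$

Since $\nu\le(1+\alpha\nu^2)/(2t)$, we obtain $Q\ge\frac\epsilon2(1+\alpha\nu^2)$. Choose

$$\beta=\alpha,\qquad\tau=\epsilon\alpha/8,\qquad B=\epsilon/16,\qquad\eta=0,\qquad\delta=\epsilon/4.$$

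Condition (6) holds because $\theta\ge1$ and $t_c\ge s/2$. Each of the two negative terms in (15) is at most $\frac\epsilon8(1+\alpha\nu^2)$ in size, so (15) holds. Lemma 3.4 applies with $\Lambda_0$ at least a constant times $\epsilon^3$.

*Part (i).* If $\theta\ge2\theta_c$, use (ii). If $s\ge1/10$, use the bound $\Lambda\ge1/(2+n-\theta)$ from Lemma 3.1.

In the remaining case, $\alpha<2\tan^2(\varphi/2)\le2s^2<1/50$ and $q>0.99$. Choose

$$\beta=\tau=2s^2,\qquad B=1/4,\qquad\eta=20s^2,\qquad\delta=1/5.$$

Condition (6) holds. Using $1\le D\le2(1+\tau^2\nu^2)$ and $s\nu\le\frac14+s^2\nu^2$, the left side of (15) is at least

$$q-\tfrac12-s\nu+(3s^2-2s^4)\nu^2\ge0.24+s^2\nu^2\ge\delta(1+\beta\nu^2).$$

Hence $\Lambda\ge1/(20ns^2+C)$. Since $n\le2(n-\theta)$, the claim follows.

*Part (iv).* The upper limit follows from (iii) and the continuity of $\nu_-$. For $\varphi=\pi/2$, the lower limit follows from Lemma 3.1.

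For $\varphi<\pi/2$, the root $\nu_-$ is positive and $Q'(\nu_-)<0$. Put

$$\eta_0=\frac{1-\alpha}{1+\nu_-^2},\qquad B=-\frac{Q'(\nu_-)}{2\eta_0\nu_-}>0.$$

The quadratic $Q+B[\eta_0(1+\nu^2)-(1-\alpha)]$ has a double root at $\nu_-$ and a positive leading coefficient. It is therefore nonnegative.

Take any $\eta>\eta_0$ and set $\beta=1$. For $\tau\le1$ we have $0\le D-1\le2\tau(1+\nu^2)$, so the left side of (15) is at least

$$\big[B(\eta-\eta_0)-\tau-2B\tau\big](1+\nu^2).$$

Replacing $\alpha$ by $\theta/n$ changes that side by $o(1)(1+\nu^2)$, uniformly in $\nu$. Thus (15) holds for all large $n$ with some fixed $\tau,\delta>0$. Lemma 3.4 gives $\liminf n\Lambda\ge1/\eta$. Letting $\eta\downarrow\eta_0$ finishes the proof. ∎

*Proof of Theorem 3.2.* Part (ii) is proved in Section 4. For (i), we have $|F|\ge\alpha$ and $-\psi\le\arg F\le0$ when $\nu\ge0$. Therefore

$$q\operatorname{Re}F-s\nu Z=\operatorname{Re}(e^{-\mathrm i\varphi}F)\ge\alpha\cos(\psi+\varphi)=:3\delta.$$

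The functions $\nu^2Z$ and $DZ$ are bounded, uniformly for $\tau\le1$. Take $\beta=1$ and $\eta=0$, and choose $\tau$ and $B$ so small that $\tau\nu^2Z\le\delta$ and $BDZ\le\delta$. Then (7) holds with parameters independent of $n$, and Lemma 3.4 applies. ∎

## 4 Divergence Examples

The examples below are linear and strongly monotone. In each of them $\sum_k\mathbb E\|x^k-x^\star\|^2=\infty$, so stability fails.

### 4.1 Cocoercive Operators Case

We use planar rotations, as in the experiments of [3]. Define

$$G(\zeta)=\frac1{\zeta-1}\Big(\alpha+\sum_j\frac{a_j}{1+n_j(\zeta-1)}\Big).$$

**Lemma 4.1.** *Suppose that some $\zeta\ne1$ on the unit circle satisfies*
$$|\arg(-G(\zeta))|<\varphi,\qquad\operatorname{Re}(-G(\zeta))>\frac1{\lambda L}.$$
*Then there are a problem satisfying Assumption 3.1 and an initial state for which $\|\mathbb Ex^k\|$ grows exponentially.*

*Proof.* Both conditions are open, so we may move $\zeta$ slightly outside the unit circle. Put $\gamma=-1/(\lambda G(\zeta))$, and let every $R_i$ be multiplication by $\gamma$ on $\mathbb C\cong\mathbb R^2$. This operator is $\frac1L$-cocoercive because $\operatorname{Re}(1/\gamma)>1/L$. It is $\varphi$-sectorial because $|\arg\gamma|<\varphi$.

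Since $\mathbb Eu^k=\gamma\mathbb Ex^k$, the expectation of (3) is a linear recursion. It has the solution

$$\mathbb Ex^k=\zeta^k,\qquad\mathbb Ev_j^k=\frac{\gamma\zeta^k}{1+n_j(\zeta-1)}.$$

For SVAG, start with $y_i^0=v_1^0$ for all $i$. ∎

*Proof of Theorem 3.2(ii).* Choose $\nu>0$ with $-\arg F(\nu)>\pi/2-\varphi$. As $n\to\infty$,

$$-G(e^{\mathrm i\nu/n})/n\to\mathrm iF(\nu)/\nu.$$

The limit has argument in $(0,\varphi)$ and real part $Z(\nu)>0$. Lemma 4.1 applies with $C'=2/Z(\nu)$. ∎

*Proof of Theorem 3.1(iii).* Write $\zeta=(1+\mathrm it)/(1-\mathrm it)$ with $t>0$, and put $r=(2n-1)t$. For SVAG,

$$-G=\frac{\mathrm i(1-\mathrm it)(1+\mathrm i(2\theta-1)t)}{2t(1+\mathrm ir)}.$$

Since $t\le(2\theta-1)t\le\alpha r$,

$$0<\arg(-G)<\frac\pi2-\arctan r+\arctan(\alpha r).$$

Also $G=1/(\zeta-1)-(n-\theta)/(1+n(\zeta-1))$, which gives

$$\operatorname{Re}(-G)=\frac12+(n-\theta)\frac{1-r^2/(2n-1)}{1+r^2}\ge\frac{n-\theta}{1+r^2}+\frac1{4n-2}.$$

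If $\varphi<\pi/2$, take $r=\nu_-$. The equation $Q(r)=0$ says that $\arctan r-\arctan(\alpha r)=\pi/2-\varphi$. If $\varphi=\pi/2$, take $r>0$ small. In both cases Lemma 4.1 applies whenever $\lambda L\ge(1+\nu_-^2)/(n-\theta)$.

Finally, $\theta\le\theta_c$ gives $1-\alpha\ge2q/(1+q)$. Thus $\nu_-\le(1+q)/s$, and $1+\nu_-^2\le2(1+q)/s^2\le4/s^2$. ∎

The small step-size does slow the method down. Let $R_i=\mu\,\mathrm{Id}$ with $4n\lambda\mu\le1$. The mean recursion has characteristic equation

$$\sigma(1+n\sigma)+\lambda\mu(1+\theta\sigma)=0,\qquad\sigma=\zeta-1.$$

Its left side changes sign on $[-2\lambda\mu,0]$, so some initial state converges no faster than $(1-2\lambda\mu)^k$. Below the transition, with $\varphi$ and $\theta/n$ fixed and $L/\mu$ large, every safe step-size therefore needs $\Omega(nL/\mu)$ iterations to halve the error.

### 4.2 Cocoercive Gradients Case

It remains to prove $\Lambda\le\sqrt2$. On $\mathbb R$, let $R_1=L\,\mathrm{Id}$ and $R_i=0$ for $i>1$. Start from $x^0=1$ with an all-zero table.

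Let $\chi_l$ be the value of $x^k$ at the $l$th draw of index $1$, so $\chi_1=1$. Between this draw and the next, every iteration subtracts $\lambda L\chi_l/n$. The number of these iterations is geometric, independent of the past, and has variance $n(n-1)$. Hence

$$\mathbb E\chi_{l+1}^2\ge\lambda^2L^2(1-1/n)\,\mathbb E\chi_l^2.$$

If $\lambda L\ge\sqrt2$, then $\sum_k\mathbb E(x^k)^2\ge\sum_l\mathbb E\chi_l^2=\infty$. This completes the proof of Theorem 3.1. ∎

## 5 Conclusion

The gap between gradients and cocoercive operators found in [3] is governed by one angle. A problem with angle $\varphi$ leaves room for a phase lag of $\pi/2-\varphi$, and bias is harmless until it uses up this room. For SVAG this happens at $\theta=n\tan^2(\varphi/2)$.

The location of the transition and the asymptotic constant below it are exact. We have not optimized the absolute constants, and we do not claim that the exponent $3$ in Theorem 3.1(ii) is sharp. The constant in our linear rate also deteriorates as $\theta/n\to0$. The precise behavior just above $\theta_c$ remains open.

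## References

1. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.* 162, 2017.
2. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
3. M. Morin, P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009.
4. D. Driggs, J. Liang, C.-B. Schönlieb. On biased stochastic gradient estimation. arXiv:1906.01133.
5. F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304.
6. D. Davis. SMART: The stochastic monotone aggregated root-finding algorithm. arXiv:1601.00698.
7. X. Cai, A. Alacaoglu, J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. arXiv:2310.02987.
8. E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.
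9. J.-B. Baillon, G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.
10. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
11. J. Lee, E. K. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.
12. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
13. A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.
14. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
15. B. Hu, P. Seiler, A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. *COLT*, 2017.
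16. M. G. Safonov, V. V. Kulkarni. Zames–Falb multipliers for MIMO nonlinearities. *Int. J. Robust Nonlinear Control* 10, 2000.
17. Y.-S. Cho, K. S. Narendra. An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity. *IEEE Trans. Automat. Control* 13, 1968.
18. P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* 25, 2015.
19. J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
20. R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32, 1970.

# Supplementary Proofs

## A Filter Estimates

This appendix proves Lemma 3.3. On $[-\pi,\pi]$ we have

$$\tfrac2\pi|\omega|\le|\sigma|\le|\omega|,\qquad\sigma=\mathrm i\omega+O(\omega^2),\qquad\frac1\sigma=\frac1{\mathrm i\omega}+O(1).$$

### A.1 Basic bounds

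Since $\tau\le\beta\le1$, we have $w\ge n\tau/(2(1+\nu^2))$. Also

$$\int w\le\frac\tau{2\pi}\int_{\mathbb R}\Big(\frac1{1+\nu^2}+\frac\beta{1+\tau^2\nu^2}\Big)d\nu=\frac{\tau+\beta}2\le\beta.$$

The identity $|1+n_j\sigma|^2=1+n_j(n_j-1)|\sigma|^2$ gives $|K_j|^2\le C/(1+\nu^2)$. Consequently,

$$K_j-K_j^0=n_j(\mathrm i\omega-\sigma)K_jK_j^0=O(1/n).$$

Both choices of $P$ are causal. By (6), they satisfy

$$|\omega||P|=O(\beta),\qquad\min\{1,\tau|\nu|\}\,|P|=O(\beta),\qquad n\tau|P-P^0|=O(\beta).\tag{16}$$

The three terms in

$$\frac{mP}\sigma-\frac{m_0P^0}{\mathrm i\omega}=\frac{(m-m_0)P}\sigma+m_0P\Big(\frac1\sigma-\frac1{\mathrm i\omega}\Big)+\frac{m_0(P-P^0)}{\mathrm i\omega}$$

are $O(\beta)$ by the three respective bounds in (16).

### A.2 Tameness

For $n\tau K_j$, take $A=n\tau K_j$. Then

$$2n\tau\operatorname{Re}K_j=\frac{2n\tau}{1+t_j^2\nu^2}+O(\tau)=O(w+\beta).$$

For $mP/\sigma$, put $\ell=n\tau$, $z=e^{-\mathrm i\omega}$ and $\rho=1/(1+\mathrm i\tau\nu)$. Take the causal filter

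$$A=\frac{\ell zP}{1+\ell(1-z)}.$$

Since $|1+\ell(1-z)|^2=1+\ell(\ell+1)|\sigma|^2$,

$$\ell\Big(\frac z{1+\ell(1-z)}-\rho\Big)=O\Big(\frac{\ell(|\omega|+\ell\omega^2)}{(1+\ell|\omega|)^2}\Big)=O(\min\{1,\tau|\nu|\}).$$

By (16), $A=\ell\rho P^0+O(\beta)$. Therefore

$$\frac{mP}\sigma+\overline A=\ell\,\frac{M(\nu)-\mathrm i\nu}{\mathrm i\nu(1+\tau M(\nu))(1+\mathrm i\tau\nu)}\,P^0+2\ell\operatorname{Re}(\rho P^0)+O(\beta).$$

Because $|M(\nu)-\mathrm i\nu|\le2s|\nu|$, the first term is at most $2\ell s|P^0|/(1+\tau^2\nu^2)$ in modulus. Moreover,

$$s|P^0|\le C\,\frac{1+\beta\nu^2}{1+\nu^2}.$$

For $P^0=\beta$ this follows from $\beta\le1$. For $P^0=K_j^0$ it follows from $s|\nu|\le1+s^2\nu^2\le4(1+\beta\nu^2)$. The first term is thus $O(w)$.

In the two cases, $\operatorname{Re}(\rho P^0)$ equals

$$\frac\beta{1+\tau^2\nu^2}\qquad\text{or}\qquad\frac{1-\tau t_j\nu^2}{(1+\tau^2\nu^2)(1+t_j^2\nu^2)}.$$

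Both are $O(w/\ell)$, since $\tau\le\beta\le1$. Hence $|mP/\sigma+\overline A|\le C(w+\beta)$. ∎
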